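# Does Benign Overfitting Survive a Learned Prior? Sharp Uniform Bounds for Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, He, Li and Tian bound the bias and variance of over-parameterised Bayesian linear regression for one fixed diagonal prior. Their algorithms, however, learn the prior from the data. We prove bounds that hold simultaneously over an arbitrary class of Gaussian priors, diagonal or not, and hence for every rule that selects a prior from the class. The variance is of order at most $\sigma^2(D/n+H^2/n^2)$, where $D$ is an effective dimension of the class and $H$ is the expected supremum of a Gaussian chaos. For independent coordinates we need no condition number, and we obtain the exact leading terms of the bias and the variance. For Gaussian data we prove a matching lower bound for every class that leaves one direction unpenalised. For such classes, benign overfitting survives all selection rules exactly when $D$ and $H$ are $o(n)$. Tuning over all ordered priors is asymptotically free, whereas one natural reweighting step can make a benign interpolator inconsistent.

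## 1 Introduction

Large models can fit noisy labels and still predict well. Bartlett et al. (2020) explained this in linear regression: many weak directions absorb the noise and together act like a ridge penalty. Cheng, He, Li and Tian, cited below as CHLT, asked what happens when a prior gives each direction its own penalty.

Let the covariates have variances $\mu_j$ and let the penalties be $\lambda_j$. Put $\gamma_j=\mu_j/\lambda_j$, $s_k=1+\sum_{j>k}\gamma_j$ and $A_k=I+\sum_{j>k}X_jX_j^T/\lambda_j$, where $X_j$ is the $j$-th column of the design. The variance part of their main theorem, slightly simplified, is as follows.

**Theorem 1 (CHLT).** *Fix the penalties and $k<n/C$. If $A_k$ has condition number at most $L$, then with high probability*
$$V\lesssim L^2\sigma^2\Big(\frac kn+\frac n{s_k^2}\sum_{j>k}\gamma_j^2\Big).$$

They bound the bias too, argue that a good prior discards the weak directions, and propose two algorithms that estimate such a prior. Their theorem does not cover these algorithms, because its prior must be chosen before the data are seen. They leave lower bounds open.

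This gap matters: Theorem 1 can fail badly for a learned prior. We determine the correction. It contains a new term, which vanishes for a single prior and measures how much noise a choice among weak directions can move into a strong direction.

## 2 Background and Notations

### 2.1 Background

We observe $y=X\theta^*+\epsilon$, where the $n$ rows of $X$ have covariance $\Sigma\succ0$. Write
$$Z=X\Sigma^{-1/2},\qquad U=Z/\sqrt n,\qquad \beta=\Sigma^{1/2}\theta^*.$$
For the prior $\mathcal N(0,\Lambda_0)$ put $\Gamma=\Sigma^{1/2}\Lambda_0\Sigma^{1/2}/\sigma^2$. In the diagonal case $\Gamma=\operatorname{diag}(\gamma_j)$. The posterior mean of $\beta$ for responses $\zeta$ is $\hat\beta(\zeta)=\Gamma Z^T(I+Z\Gamma Z^T)^{-1}\zeta$.

Take any $\nu>0$ and let $W=n\nu\Gamma(I+n\nu\Gamma)^{-1}$. Substitution shows that $\hat\beta=\hat\beta(\zeta)$, together with a vector $r\in\mathbb R^n$, is the unique solution of
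$$(I-W)\hat\beta=WU^Tr,\qquad U\hat\beta+\nu r=\zeta/\sqrt n.\tag{1}$$

We call any pair $(W,\nu)$ with $0\preceq W\preceq I$ and $\nu\ge0$ a **prior**, and define its estimator by (1). An eigenvalue $1$ of $W$ is an unpenalised direction, an eigenvalue $0$ is a discarded direction, and $\nu=0$ means interpolation.

A prior is **calibrated** if $\nu=1-\operatorname{tr}W/n$. Every $\Gamma$ has exactly one calibrated representation, because $\nu+\operatorname{tr}W/n$ increases continuously from $0$ to $\infty$ with $\nu$. Calibration is the usual equation for the effective regularisation (Cheng & Montanari, 2024). With it, (1) is the fixed-point equation of approximate message passing (Donoho et al., 2009).

### 2.2 Related works

Earlier work falls into two groups.

(1) **A fixed prior, or a few parameters.** Tsigler & Bartlett (2023) give the ridge bounds that CHLT adapt. Wu & Xu (2020) compute the limiting risk for a fixed weighted penalty. Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) give dimension-free formulas with exact constants, and the latter treat cross-validation uniformly in a scalar ridge parameter. Kim et al. (2026) and Cheng (2026) study spectral filters. None of these results lets the data choose the penalty matrix from a general class.

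(2) **Uniform convergence.** Koehler et al. (2021) bound the risk of all interpolators in a set through its Gaussian width. For learned kernels, Ying & Campbell (2010) introduced a Rademacher chaos complexity, which is the closest antecedent of our $H$; see also Cortes et al. (2010). These works bound the risk over sets of predictors, such as norm balls. We study the posterior mean itself, which gives fast rates, exact leading terms, and a lower bound for each class.

### 2.3 Notations

- The rows $z_i$ of $Z$ are i.i.d., centred and isotropic, with $\|z_i\|_{\psi_2}\le K$. We say that **(I)** holds if their coordinates are independent.
- The $\epsilon_i$ are i.i.d., centred and independent of $X$, with variance $\sigma^2$ and $\|\epsilon_i\|_{\psi_2}\le K\sigma$.
- The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$.
- The bias and variance terms are $B=\|\hat\beta(Z\beta)-\beta\|^2$ and $V=\|\hat\beta(\epsilon)\|^2$. As in CHLT, $V$ is not averaged over the noise. The excess risk is at most $2B+2V$.
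- For a prior, $b=(I-W)\beta$ and $A=\nu I+UWU^T$.

Let $\mathcal W$ be a deterministic class of priors, and let $g,g'$ be independent standard Gaussian vectors. With suprema over $\mathcal W$, define
$$d=\sup\|W\|_F^2,\qquad D=\mathbb E\sup\|Wg\|^2,\qquad H=\mathbb E\sup g^TWg',$$
$$H_2=\mathbb E\sup g^TW^2g',\qquad G=\mathbb E\sup\frac{|g^Tb|}{\|b\|}\quad(0/0=0).$$
For a confidence parameter $t\ge1$, put
$$\delta=\sqrt{\frac{D+t}n}+\frac Hn,\qquad \alpha=\frac{D+H+t}n.$$
If $\delta\le1$, then $\delta^2/2\le\alpha\le\delta$. For a single prior, $D=d$, $H=H_2=0$ and $G\le1$.

## 3 Main Results

The first theorem needs only sub-gaussian rows. Fix a function $\psi:\mathbb R^p\to\mathbb R$, and for each prior let
$$\eta=\max_i|A_{ii}-\psi(z_i)|.$$
For a single prior, the choice $\psi(z)=\nu+z^TWz/n$ gives $\eta=0$.

**Theorem 2 (Uniform bound).** *Let $\delta\le c$ and $L\ge1$. With probability at least $1-Ce^{-t}$, for every prior in $\mathcal W$ with $L^{-1}I\preceq A\preceq LI$, system (1) has a unique solution and*
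$$B\lesssim L^2\Big(1+\frac{G^2}n\Big)\|b\|^2,\qquad V\lesssim L^4\sigma^2\Big(\frac{D+t}n+\frac{H^2}{n^2}+\eta^2\Big).$$

*Proof.* Appendix B shows that (1) is stable. Appendix C applies this to an explicit approximate solution. □

**Theorem 3 (Exact leading terms).** *Let all priors in $\mathcal W$ be calibrated and let $\delta\le c$. Take $\psi=1$, so that $\eta=\max_i|z_i^TWz_i-\operatorname{tr}W|/n$. With probability at least $1-Ce^{-t}$, for every prior in $\mathcal W$ with $\eta\le1/2$, system (1) has a unique solution and*
$$\|\hat\beta(Z\beta)-W\beta\|\lesssim(\delta+\eta+G/\sqrt n)\|b\|,\tag{2}$$
$$\|\hat\beta(\epsilon)-WZ^T\epsilon/n\|\lesssim\sigma(\alpha+\eta).\tag{3}$$
*Under (I), on the same event, every prior in $\mathcal W$ satisfies $\eta\le C(\alpha+\frac{\log n}n)\le\frac12$ and*
$$\Big|\|WZ^T\epsilon/n\|^2-\frac{\sigma^2\|W\|_F^2}n\Big|\lesssim\sigma^2\frac{H_2+\sqrt{tD}+t}n,\tag{4}$$
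$$V\lesssim\sigma^2\Big(\frac{D+t}n+\frac{H^2}{n^2}\Big).\tag{5}$$

*Proof.* Appendix D removes $L$ and then uses the identity of Appendix A. □

**Theorem 4 (Lower bound for every class).** *Let the design and noise be Gaussian. Let $\mathcal W$ be any class of calibrated priors with $d\le cn$ and with $We_1=e_1$ for every member. With probability at least $0.9$, some prior in $\mathcal W$ has*
$$V\ge c\sigma^2\min\Big\{1,\ \frac Dn+\frac{H^2}{n^2}\Big\}.$$

*Proof.* See Appendix E. □

**Remark 1.** We have $d\le D\le d+2H_2$. Indeed, Jensen's inequality gives
$$\mathbb E\sup(g^TW^2g-\operatorname{tr}W^2)\le\mathbb E\sup(g+g')^TW^2(g-g')=2H_2.$$

For diagonal classes, the contraction principle gives $H_2\le2H$. Also $G\le1+2\sqrt D$, so **$G$ can be dropped from all the bounds**. To see this, choose $W_0$ in the closure of the class with the smallest $\|b_0\|$. Since the matrices commute, $b=b_0+W_0b-Wb_0$. Hence $|g^Tb|\le|g^Tb_0|+\|b\|(\|W_0g\|+\|Wg\|)$.

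## 4 Discussion of the main results

**A single prior.** In the setting of Theorem 1, let $\gamma_*=\max_{j>k}\gamma_j$ and $1/\nu=C_0(s_k+n\gamma_*)$, with $C_0$ large. Then
$$D\le k+n^2\nu^2\sum_{j>k}\gamma_j^2\le k+n/C_0^2,\qquad \tfrac12\nu A_k\preceq A\preceq\nu A_k+U_{0:k}U_{0:k}^T,$$
where $U_{0:k}$ consists of the first $k$ columns of $U$.

With high probability, $\|U_{0:k}\|\lesssim1$, $\operatorname{tr}A_k\asymp ns_k$ and $\|A_k\|\asymp s_k+n\gamma_*$. Here the upper bounds on norms follow from (T2) in Appendix C. The rest is Bernstein's inequality, applied to the trace and to the column attaining $\gamma_*$. Hence $(c/L)I\preceq A\preceq CI$ and $1/\nu\lesssim Ls_k$. Theorem 2 gives
$$B\lesssim L^4\Big(\sum_{j>k}\mu_j\theta_j^{*2}+\frac{s_k^2}{n^2}\sum_{j\le k}\frac{\lambda_j^2\theta_j^{*2}}{\mu_j}\Big),\qquad V\lesssim L^4\sigma^2\Big(\frac{k+t}n+\frac n{s_k^2}\sum_{j>k}\gamma_j^2\Big).$$
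So a class with one element recovers the fixed-prior rates, with a larger power of $L$. Under (I), Theorem 3 replaces these bounds by two-sided estimates without $L$.

**When benign overfitting survives.** Consider a sequence of classes as in Theorem 4. By (5) and Theorem 4,
$$\sup_{\mathcal W}V\to0\text{ in probability}\quad\Longleftrightarrow\quad D=o(n)\text{ and }H=o(n).$$
For diagonal classes this is equivalent to $d=o(n)$ and $H=o(n)$. The first is the familiar condition for a fixed prior. The second is the additional price of learning it.

**A union bound does not give this.** Split coordinates $2,\dots,p$ into $\ell$ pairs of blocks of size $m$. A prior leaves coordinate $1$ unpenalised, gives weight $(n-1)/(\ell m)$ to one block of each pair, and discards the other block. These are $2^\ell$ interpolators.

Here $D\asymp1+n^2/p$. Each pair contributes order $\sqrt m\,n/(\ell m)$ to $H$, so $H\asymp n\sqrt{\ell/p}$. For large $n$ and $n+\ell\le cp$, with probability at least $0.8$,
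$$\sup_{\mathcal W}V\asymp\sigma^2\Big(\frac1n+\frac np+\frac\ell p\Big).$$
A union bound charges $\ell/n$ and is vacuous for $\ell\ge n$. The true cost is $\ell/p$. The data may therefore make far more than $n$ binary choices without harm.

**The term $\eta$ is needed without (I).** Take Gaussian noise, one Gaussian feature, and $n2^n$ further Gaussian blocks of size $m$. In each row, multiply each block by an independent scale whose square is uniform on $\{1/2,3/2\}$. Each prior leaves the first feature unpenalised and interpolates with one block.

As $m\to\infty$, we have $D\to1$ and $H\to0$, and $A$ stays well conditioned. Also $\hat\beta(\epsilon)_1$ tends to weighted least squares with weights in $\{2,2/3\}$. With probability at least $1-(2/e)^n$, some block has weight $2$ exactly where $z_{i1}\epsilon_i>0$. For that block the coefficient tends to $\sigma/\pi$ as $n\to\infty$.

## 5 Adaptive Algorithms

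In this section $\Sigma$ and $W=\operatorname{diag}(w)$ are diagonal.

**Tuning within a given order.** The sequence $w$ is non-increasing exactly when $\mu_j/\lambda_j$ is. This class contains ridge regression and every truncation level.

**Corollary 5.** *Assume (I). With probability at least $1-C/n$, every calibrated prior with $w_1\ge\dots\ge w_p$ and $\log n\le\|w\|^2\le cn$ satisfies*
$$B=\Big(1+O\Big(\frac{\|w\|}{\sqrt n}\Big)\Big)\sum_j(1-w_j)^2\mu_j\theta_j^{*2},$$
$$V=\Big(1+O\Big(\frac{\|w\|}{\sqrt n}+\frac{\sqrt{\log n}}{\|w\|}\Big)\Big)\frac{\sigma^2}n\sum_jw_j^2.$$

*Proof.* Consider the ordered priors with $\|w\|^2\le m$, where $m\ge\log n$. Let $S_i$ be the largest absolute partial sum of $g_jg_j'$ over $2^i\le j<2^{i+1}$. Doob's inequality gives $\mathbb ES_i^2\le4\cdot2^i$, and Abel summation gives $g^TWg'\le\sum_iw_{2^i}S_i$.

Since $\sum_i2^iw_{2^i}^2\le2m$, the blocks with $2^i\le n^2$ contribute $O(\sqrt{m\log n})$ to $H$, by Cauchy–Schwarz. The other blocks contribute $O(1)$, because $w_j\le n/j$. The same argument bounds $H_2$, so $D\lesssim m$. Apply Theorem 3 and Remark 1 with $t=2\log n$, and take a union over dyadic $m$. □

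Thus, when $\log n\ll\|w\|^2\ll n$, the fixed-prior formulas remain exact after any tuning over this class, however large $p$ is.

**Learning the order.** Fix a calibrated $w$ with $w_1=1\ge w_2\ge\cdots$ and $w_j=0$ for $j>p/4$. Allow all permutations of coordinates $2,\dots,p$. The rearrangement inequality and the usual estimates of expected order statistics give
$$D\asymp1+\sum_{j\ge2}w_j^2\log(p/j),\qquad H\asymp\sum_{j\ge2}w_j\log(p/j).$$

For selection of $k$ variables, as in the hard margin algorithm of CHLT, (5) gives the familiar rate $\sigma^2k\log(p/k)/n$. For an interpolating profile, $\sum_jw_j=n$ forces $H\gtrsim n$. Theorem 4 then yields an ordering with $V\gtrsim\sigma^2$, even when each fixed ordering is benign.

This failure does not need an adversary. The next rule is a one-step variant of their soft margin algorithm, with marginal correlations as the pilot estimate.

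**Proposition 6.** *Let the design and noise be Gaussian, $\Sigma=I$ and $\theta^*=\theta_1e_1$. Let $\varphi:[0,\infty)\to(0,1]$ be strictly increasing, and put $\varphi_j=\varphi((X_j^Ty)^2/\|y\|^2)$. Let $\hat\theta$ minimise $\sum_{j\ge2}\theta_j^2/\varphi_j$ subject to $X\theta=y$. If $n\to\infty$ and $p/n\to\infty$, then in probability*
$$\hat\theta_1\to\frac{\theta_1}{1+q\sigma^2/(\theta_1^2+\sigma^2)},\qquad q=\frac{\mathbb Eg_1^2\varphi(g_1^2)}{\mathbb E\varphi(g_1^2)}-1>0.$$

*Proof.* We have $\hat\theta_1=X_1^TS^{-1}y/X_1^TS^{-1}X_1$, where $S=\sum_{j\ge2}\varphi_jX_jX_j^T$. Given $(X_1,y)$, the vectors $\sqrt{\varphi_j}X_j$ are i.i.d. and sub-gaussian, with covariance proportional to $I+q\,yy^T/\|y\|^2$. Since $p/n\to\infty$, (T2) shows that a multiple of $S^{-1}$ equals $I-\frac q{1+q}yy^T/\|y\|^2+o(1)$ in operator norm. Now use $\|X_1\|^2/n\to1$, $X_1^Ty/n\to\theta_1$ and $\|y\|^2/n\to\theta_1^2+\sigma^2$. □

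With constant $\varphi$, the same estimator is consistent by Theorem 3.

## 6 Conclusions and Future work

Up to constants, the worst-case variance of a learned prior is determined by $D$ and $H$. Three limits remain. The upper bounds need $D,H\le cn$, whereas exact formulas for a fixed prior also cover effective dimensions comparable to $n$. The lower bound assumes Gaussian data and an unpenalised direction. Finally, it concerns the worst rule on a class, and a particular rule may do better.

# Appendices

## Appendix A: Algebraic Identities

Write $u_i=z_i/\sqrt n$, $\xi=\epsilon/\sqrt n$ and $M=U^TU-I$. Consider the system
$$(I-W)\Delta-WU^Tr=f,\qquad U\Delta+\nu r=h.\tag{6}$$
The vector $\Delta=\hat\beta(Z\beta)-\beta$ corresponds to $(f,h)=(-b,0)$. The vector $\Delta=\hat\beta(\epsilon)$ corresponds to $(f,h)=(0,\xi)$. Define
$$Q^\circ=\sum_{i\ne k}W(u_iu_i^T-I/n)Wu_ke_k^T.$$

**Lemma 1.** *Every solution of (6) satisfies*
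$$h-Uf=UW\Delta+Ar.\tag{7}$$
*For a calibrated prior, put $N=A-I$ and $Q=WU^TN-W^2U^T$. Then*
$$\Delta=f+WU^Th-WMf-WMW\Delta-Qr,\tag{8}$$
$$Q=Q^\circ+WU^T\operatorname{diag}(N)-W^2U^T/n.\tag{9}$$

*Proof.* The first equation of (6) reads $\Delta=f+W(\Delta+U^Tr)$. Inserting this in the second gives (7).

Let $\omega=\operatorname{tr}W/n=1-\nu$. Then $Q=WMWU^T-\omega WU^T$ and $r=h-U\Delta+\omega r$. Hence
$$\Delta-f=W(\Delta+U^Tr)=WU^Th-WM\Delta+\omega WU^Tr.$$
Substituting $\Delta=f+W\Delta+WU^Tr$ in the term $WM\Delta$ gives (8). For (9), write $M=\sum_i(u_iu_i^T-I/n)$ and separate the term $i=k$ in the $k$-th column of $Q$. □

## Appendix B: Preprocessing in Theorem 2

**Lemma 2.** *Suppose $L^{-1}I\preceq A\preceq LI$, $\|UW\|\le C$ and $\|WMW\|\le1/4$. Then (6) has a unique solution, and*
$$\|\Delta\|+\|r\|\lesssim L(\|f\|+\|h-Uf\|).$$

*Proof.* Take any solution, and put $m=h-Uf$ and $E^2=r^TAr$. By (7) and (6),
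$$E^2=r^Tm-\Delta^T(I-W)\Delta+f^T\Delta\le\sqrt L\,E\|m\|+\|f\|\|\Delta\|.$$
Therefore
$$\max(\|r\|,\|Ar\|)\le\sqrt L\,E\le L\|m\|+\sqrt{L\|f\|\|\Delta\|}.\tag{10}$$

Since $\|W\Delta\|^2=\|UW\Delta\|^2-\Delta^TWMW\Delta$, (7) gives $\|W\Delta\|\le\|m\|+\|Ar\|+\|\Delta\|/2$. Also $\|(I-W)\Delta\|\le\|f\|+C\|r\|$. Adding these and using (10),
$$\|\Delta\|\lesssim\|f\|+L\|m\|+\sqrt{L\|f\|\|\Delta\|}.$$
Young's inequality now bounds $\Delta$, and (10) bounds $r$. Taking $f=0$ and $h=0$ shows that the square system (6) is invertible. □

## Appendix C: Concentration in Theorem 2

We bound $L^t$ norms and then use $\mathbb P(|Y|>e\|Y\|_{L^t})\le e^{-t}$. A prime on a random object denotes an independent copy. For a bounded set $T\subset\mathbb R^p$, put
$$\operatorname{rad}T=\sup_{v\in T}\|v\|,\qquad \kappa(T)=\frac{\mathbb E\sup_{v\in T}|g^Tv|+\sqrt t\operatorname{rad}T}{\sqrt n},\qquad \varrho(T)=\operatorname{rad}T+\kappa(T).$$

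We use three standard tools.

**(T1) Comparison** (Talagrand; see Liaw et al., 2016, Theorem 4.1). If $\|v\|_{\psi_2}\le a$ and $F$ is a seminorm, then
$$\|F(v)\|_{L^t}\lesssim a\Big(\mathbb EF(g)+\sqrt t\sup_{\|x\|=1}F(x)\Big)\lesssim a\|F(g)\|_{L^t}.$$

**(T2) Matrix deviation** (Liaw et al., 2016, Theorem 1.4).
$$\Big\|\sup_{v\in T}\big|\|Uv\|-\|v\|\big|\Big\|_{L^t}\lesssim\kappa(T).$$

**(T3) Decoupling.** Let $(P_i,R_i)$ be independent centred pairs, $\Phi$ a bilinear map and $F$ a seminorm. Then
$$\Big\|F\Big(\sum_{i\ne k}\Phi(P_i,R_k)\Big)\Big\|_{L^t}\le4\Big\|F\Big(\Phi\Big(\sum_iP_i,\sum_kR_k'\Big)\Big)\Big\|_{L^t}.$$
Indeed, the sum on the left is four times the average, over subsets $J$, of its part with $i\in J$ and $k\notin J$. In that part $R_k$ may be replaced by $R_k'$. Conditional Jensen then restores the missing terms.

Tool (T2) implies a product bound of the kind in Mendelson (2016):
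$$\Big\|\sup_{v\in T_1,\,x\in T_2}|v^TMx|\Big\|_{L^t}\lesssim\kappa(T_1)\varrho(T_2)+\kappa(T_2)\varrho(T_1).\tag{11}$$
To prove it, let $T=T_1/\varrho(T_1)\pm T_2/\varrho(T_2)$. Then $\operatorname{rad}T\le2$ and $\kappa(T)\le\sum_j\kappa(T_j)/\varrho(T_j)\le2$. So (T2), at order $2t$, bounds $\sup_{v\in T}|v^TMv|$ by $C\kappa(T)$ in $L^t$. Polarisation gives (11).

Let $O_W$ be the off-diagonal part of $UWU^T$, and let $\rho=\sup\|W\|\le1$.

**Lemma 3.** *Let $\delta\le1$. Fix $\chi:\mathbb R^p\to[-1,1]$ and put $\tilde\xi_i=\chi(z_i)\xi_i$. The following bounds hold after taking, on each left side, the supremum over $\mathcal W$ and then the $L^t$ norm:*

(a) $\|UW\|\lesssim\rho+\delta$ and $\|WMW\|\lesssim\delta$;

(b) $\|Ub\|/\|b\|\lesssim1+G/\sqrt n$ and $\|WMb\|/\|b\|\lesssim\delta+G/\sqrt n$;

(c) $\|O_W\|\lesssim\rho+\delta$ and $\|Q^\circ\|\lesssim\delta$;

(d) $\|WU^T\tilde\xi\|+\|O_W\tilde\xi\|\lesssim\sigma\delta$ and $\|Q^\circ\tilde\xi\|\lesssim\sigma\alpha$.

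*Proof.* The set $T_1=\{Wx:W\in\mathcal W,\ \|x\|\le1\}$ has radius $\rho$ and $\kappa(T_1)\lesssim\delta$. The set of vectors $b/\|b\|$ has $\kappa\le(G+\sqrt t)/\sqrt n$. So (a) and (b) follow from (T2) and (11).

Next consider the random set $T_g=\{Wg/\sqrt n:W\in\mathcal W\}$, with $g$ independent of $U$. Define the seminorm $F_0(x)=\mathbb E\sup|g'^TWx|$. It satisfies $F_0(x)\le\sqrt D\|x\|$. Subtracting one fixed member of the class and using symmetry gives $\mathbb EF_0(g)\le2H+\sqrt d$. Hence (T1) gives, for every $t\ge1$,
$$\big\|\sup|g^TWg'|\big\|_{L^t}\lesssim\big\|F_0(g)+\sqrt t\sup\|Wg\|\big\|_{L^t}\lesssim H+\sqrt{tD}+t.\tag{12}$$

The middle expression equals $n\|\kappa(T_g)\|_{L^t}$. Thus $\|\kappa(T_g)\|_{L^t}\lesssim\alpha$ and $\|\varrho(T_g)\|_{L^t}\lesssim\delta$. Apply (T2) and (11) conditionally on $g$:
$$\Big\|\sup\frac{\|UWg\|}{\sqrt n}\Big\|_{L^t}\lesssim\delta,\qquad \Big\|\sup\frac{\|WMWg\|}{\sqrt n}\Big\|_{L^t}\lesssim\delta^2+\alpha\lesssim\alpha.\tag{13}$$

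For (c), apply (T3) with $R_k=u_ke_k^T$, and with $P_i=e_iu_i^T$ or $P_i=u_iu_i^T-I/n$. This replaces $O_W$ and $Q^\circ$ by $C_WU'^T$, where $C_W=UW$ and $C_W=WMW$ respectively. Condition on $U$ and apply (T2) to $U'$ on $\{C_W^Tx:W\in\mathcal W,\ \|x\|\le1\}$. Since $t\le n$, the conditional $L^t$ norm is at most a constant times
$$\sup\|C_W\|+\mathbb E_g\sup\|C_Wg\|/\sqrt n.$$
Now use (a), Jensen's inequality and (13).

For (d), let $v=U^T\tilde\xi=n^{-1}\sum_i\epsilon_i\chi(z_i)z_i$. Its summands are centred, so we may insert independent random signs at the cost of a factor $2$. Given $\epsilon$, the signed sum has $\psi_2$ norm $O(\|\epsilon\|/n)$. Also $\|\epsilon\|$ has $L^t$ norm $O(\sigma\sqrt n)$. By (T1), every seminorm $F$ therefore satisfies
$$\|F(v)\|_{L^t}\lesssim\sigma\|F(g)\|_{L^t}/\sqrt n.\tag{14}$$
This bounds $Wv$. By (T3) with $R_k=u_k\tilde\xi_k$, we may replace $O_W\tilde\xi$ and $Q^\circ\tilde\xi$ by $UWv'$ and $WMWv'$. Apply (14) conditionally on $U$, and then (13). □

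**Proof of Theorem 2.** Let $\bar\psi=\max(\psi,1/L)$ and $\chi=1/(L\bar\psi)$. Work on the event where the bounds of Lemma 3 hold and $\|\xi\|\lesssim\sigma$. For small $c$, Lemma 2 applies to every prior in the statement. Taking $(f,h)=(-b,0)$ gives the bias bound.

For the variance, put $r_0=L\tilde\xi$ and $\Delta_0=WU^Tr_0$. Then $\|\Delta_0\|\lesssim L\sigma\delta$. Let $(\Delta,r)$ solve (6) with right side $(0,\xi)$. The difference $(\Delta-\Delta_0,r-r_0)$ solves (6) with
$$f=W\Delta_0,\qquad h=\xi-\operatorname{diag}(A)r_0-O_Wr_0.$$

We have $\xi_i=\bar\psi(z_i)r_{0,i}$. Since $A_{ii}\ge1/L$, we also have $|A_{ii}-\bar\psi(z_i)|\le\eta$. Therefore $\|h\|\lesssim L\sigma(\eta+\delta)$, while $\|f\|+\|Uf\|\lesssim\|\Delta_0\|$. Lemma 2 gives
$$\|\Delta\|+\|r-r_0\|\lesssim L^2\sigma(\delta+\eta).\tag{15}$$
Squaring proves the variance bound. □

## Appendix D: The refinement in Theorem 3

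**Removing $L$.** Fix a small constant $\tau$. By spectral calculus, write $W=W_-+W_+$ with $W_-=\min(W,\tau)$. Then $0\preceq W_+\preceq W^2/(4\tau)$, so
$$|g^TW_+g'|\le(\|Wg\|^2+\|Wg'\|^2)/(8\tau).$$
The class $\{W_-\}$ thus has parameters at most $D$ and $H+D/(4\tau)$. If $\delta\le\tau$, Lemma 3(c) gives $\sup\|O_{W_-}\|\lesssim\tau+\delta$ with probability at least $1-e^{-t}$.

Since $UW_+U^T\succeq0$,
$$O_{W_+}\succeq-\frac{\max_i\|Wu_i\|^2}{4\tau}I.$$
By (T1) at order $t+\log n$ and a union bound, $\max_i\sup\|Wu_i\|^2\lesssim\delta^2+(\log n)/n$ with the same probability.

Choose $\tau$ small and then $c$ small. Note that $\delta\le c$ forces $n\ge c^{-2}$. We obtain $O_W\succeq-I/4$ throughout the class. Now $A=I+O_W+\operatorname{diag}(N)$ and $\|\operatorname{diag}(N)\|=\eta$. Hence $I/4\preceq A\preceq CI$ whenever $\eta\le1/2$. The proof of Theorem 2 applies, with constant $L$ and $r_0=\xi$.

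**The expansions.** By (9) and Lemma 3,
$$\|Q\|\lesssim\delta+\eta,\qquad\|Q\xi\|\lesssim\sigma(\alpha+\eta).$$
For the bias, (8) reads $\Delta+b=WMb-WMW\Delta-Qr$. Lemma 2 gives $\|\Delta\|+\|r\|\lesssim(1+G/\sqrt n)\|b\|$, and (2) follows.

For the noise, (8) and (15) give
$$\|\hat\beta(\epsilon)-WU^T\xi+Q\xi\|=\|WMW\Delta+Q(r-\xi)\|\lesssim\sigma(\delta+\eta)^2.\tag{16}$$
This proves (3).

**Independent coordinates.** Under (I), every seminorm $F$ on matrices satisfies
$$\|F(zz^T-I)\|_{L^t}\lesssim\|F(gg'^T)\|_{L^t},\tag{17}$$
where $z$ is a row of $Z$. For the off-diagonal part, use (T3) and then (T1) twice.

For the diagonal part, symmetrise. Each coordinate $z_{1j}$ satisfies $\mathbb P(z_{1j}^2>x)\le C\,\mathbb P(C|g_jg_j'|>x)$ for all $x>0$. For independent symmetric coefficients, such tail domination implies domination of the $L^t$ norm of every seminorm, up to a constant (Ledoux & Talagrand, 1991, Lemma 4.6). So the diagonal part may be replaced by $\operatorname{diag}(g_jg_j')$. This matrix is the conditional expectation of $gg'^T$ given all the products $g_jg_j'$. Jensen's inequality finishes the proof of (17).

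Apply (17) and (12) at order $t+\log n$, with $F(S)=\sup|\operatorname{tr}WS|$, and take a union over the rows. This gives $\sup\eta\lesssim\alpha+(\log n)/n$. In particular $\eta\lesssim\delta$, so (15) gives (5).

Finally,
$$\|WZ^T\epsilon\|^2=\|\epsilon\|^2\|W\|_F^2+\sum_i\epsilon_i^2(z_i^TW^2z_i-\operatorname{tr}W^2)+\sum_{i\ne k}\epsilon_i\epsilon_kz_i^TW^2z_k.$$
The supremum of the absolute value of either sum has $L^t$ norm at most $Cn\sigma^2\big\|\sup|g^TW^2g'|\big\|_{L^t}$. For the first sum, use Minkowski's inequality given $\epsilon$, and (17). For the second, use (T3) and then (14) twice.

By (12) for the class $\{W^2\}$, this bound is $O(n\sigma^2(H_2+\sqrt{tD}+t))$. Bernstein's inequality gives $|\|\epsilon\|^2-n\sigma^2|\lesssim\sigma^2\sqrt{nt}$. Since $\|W\|_F^2\le D\le n$, (4) follows. □

## Appendix E: The lower bound in Theorem 4

Put $a_1=\sqrt{D/n}$, $a_2=H/n$ and $a=a_1+a_2$. Fix a large constant $t$ and then a small constant $a_0$. The constant $c$ in $d\le cn$ is chosen last. Since $d\ge1$, $n$ is large.

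**Reduction to $a\le a_0$.** If $a>a_0$, monotone convergence gives a finite subclass with $a>a_0$. Add its members one at a time. A single member has $a\le\sqrt{d/n}$. Each addition raises $D$ by at most $d$. It raises $H$ by at most $\mathbb E|g^T(W-W_0)g'|\le2\sqrt d$, where $W_0$ is an earlier member.

So each step raises $a$ by at most $3\sqrt{d/n}\le a_0/2$. Some subclass therefore has $a\in[a_0/2,a_0]$. It suffices to prove, when $a\le a_0$, that
$$S:=\sup\sqrt V/\sigma\gtrsim a.$$

Let $u=Ue_1$, and let $\xi_\perp$ be the part of $\xi$ orthogonal to $u$. With probability at least $0.98$, the conclusions of Appendix D hold with $\delta+\sup\eta\lesssim a$, and
$$\|u\|\asymp1,\qquad\|\xi\|\asymp\|\xi_\perp\|\asymp\sigma,\qquad|u^T\xi|\lesssim\sigma/\sqrt n.$$
Each of the next three steps fails with additional probability at most $0.01$.

**Step 1: one prior.** Fix a member of the class. Then $\hat\beta(\epsilon)_1=v^T\xi$ for a vector $v$ that depends only on $X$. Since $(e_1,0)$ solves (1) for $\zeta=Ze_1$, we have $v^Tu=1$. Given $X$, the variable $v^T\xi$ is thus Gaussian with variance at least $\sigma^2/(n\|u\|^2)$. Hence $S\gtrsim n^{-1/2}$.

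**Step 2: the chaos term.** We have $e_1^TQ\xi=u^TN\xi-u^T\xi$ and $\|N\|\lesssim1$. So (16) gives, uniformly over the class,
$$\hat\beta(\epsilon)_1=-u^TN\xi_\perp+O(\sigma n^{-1/2}+\sigma a^2).$$

Write $W=1\oplus\bar W$ and $U=(u,\bar U)$. Given $(u,\xi)$, the vectors
$$g=\sqrt n\,\bar U^Tu/\|u\|,\qquad g'=\sqrt n\,\bar U^T\xi_\perp/\|\xi_\perp\|$$
are independent standard Gaussians. Moreover,
$$u^TN\xi_\perp=\|u\|\|\xi_\perp\|\,g^T\bar Wg'/n.$$

The variable $\sup g^T\bar Wg'$ has mean $H$. Its variance is at most $2D$, by the Gaussian Poincaré inequality. It is therefore at least $H-15\sqrt D$ with probability $0.99$. Using $D\le n$ and Step 1, we get
$$a_2\lesssim S+a^2.$$

**Step 3: the effective dimension.** The vector $\tilde g=\sqrt n\,U^T\xi/\|\xi\|$ is standard Gaussian. The variable $\sup\|W\tilde g\|$ has second moment $D$ and variance at most $1$. It is therefore at least $\sqrt D-11$ with probability $0.99$. By (3) and Step 1,
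$$a_1\lesssim S+n^{-1/2}+\alpha+(\log n)/n\lesssim S+a_2+a^2.$$

Steps 2 and 3 give $a\le C(S+a^2)$. If $a_0\le1/(2C)$, then $S\ge a/(2C)$. □
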